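\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\pos}{\operatorname{pos}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\Filter}{\operatorname{Filter}}

\title{MST in Seven Rounds of Congested Clique: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that a \emph{Minimum Spanning Tree} (MST) can be computed in $O(1)$ rounds of the congested clique. Jurdzi\'nski and Nowicki [SODA 2018] proved this for randomized algorithms, and Nowicki [STOC 2021] for deterministic ones. Our algorithm is deterministic. In the standard setting of $n$ nodes, $O(\log n)$-bit weights and $O(\log n)$-bit messages, every node learns the tree in seven rounds.

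The earlier proofs reduce MST to many simultaneous instances of connectivity and rely on Lenzen's routing. We work on the weighted graph directly. Call the \emph{rank} of an edge the smaller of its two positions in the sorted edge lists of its ends. There are at most $n$ edges of rank $j$, and we show that their ends can be moved along lighter edges to only $O(n/j)$ representatives. Two layers of local executions of Kruskal's algorithm then leave at most $4n$ edges. The correctness of Kruskal's algorithm is the only result used without proof.
\end{abstract}

\section{Introduction}\label{s:intro}

In the congested clique model, $n$ nodes compute in synchronous rounds. They are the nodes of an input graph $G(V,E)$, and each starts with the list of its own edges. In one round, every node may send a separate $O(\log n)$-bit message to every other node, whether or not the two are adjacent in $G$. Distances play no role in this model, so the only obstacle to fast algorithms is bandwidth.

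The model was introduced in a study of the MST problem \cite{LPPP05}, and it is now known that constantly many rounds suffice for that problem. The known proofs combine several substantial tools. The aim of this paper is an elementary proof.

\subsection{Related work}

Lotker et al.\ \cite{LPPP05} computed an MST deterministically in $O(\log\log n)$ rounds. Korhonen \cite{Kor16} later obtained the same bound by repeated sparsification. Using randomized graph sketches, Hegeman et al.\ \cite{HPPSS15} reached $O(\log\log\log n)$ rounds and Ghaffari and Parter \cite{GP16} reached $O(\log^* n)$. Jurdzi\'nski and Nowicki \cite{JN18} proved that $O(1)$ rounds suffice with high probability. Their connectivity algorithm combines a degree reduction, random subgraphs and the sketch-based procedure of \cite{GP16}. To find an MST, they run $\sqrt n$ copies of it at once inside a reduction from \cite{HPPSS15}.

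The closest work, and the simplest earlier proof that we know of, is the deterministic algorithm of Nowicki \cite{Now21}. He extends Korhonen's method so that it reduces $m$ edges to $O(\sqrt{mn})$. He finds a spanning forest by contracting components as in \cite{JN18}, dividing the contracted graph into $O(\log n)$ parts, and sparsifying all parts in parallel. The MST is then obtained by the reduction of \cite{HPPSS15}, which sorts the edges of a sparsified graph and solves connectivity for many prefixes of that order. Both \cite{JN18} and \cite{Now21} depend on Lenzen's routing protocol \cite{Len13}, one call to which takes 16 rounds.

For unweighted graphs there is another approach. Holm et al.\ \cite{HKTZZ19} observed that a very simple spanning forest algorithm would follow if sampling $O(1)$ edges per node left $O(n)$ edges between components in expectation. Chen and Chen \cite{CC26} recently proved this bound. It concerns connectivity only, so a reduction from MST would still be needed. As for lower bounds, Robinson \cite{Rob22} showed that an MST cannot be computed in one round.

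\subsection{Our result}

We prove the following form of the main theorem of \cite{JN18}.

\begin{theorem}\label{t:MST}
There is a deterministic seven-round congested clique algorithm, with messages of $O(\log n)$ bits, that makes a minimum spanning forest of the input graph known to all nodes. The input may be any simple undirected $n$-node graph with $O(\log n)$-bit edge weights.
\end{theorem}

A deterministic $O(1)$ bound is already in \cite{Now21}; our contribution is the proof and the small constant it gives. The proof uses no connectivity subroutine, no reduction to many instances, no sampling or sketching, and no general routing or distributed sorting. The applications listed in \cite{JN18} follow in the usual way.

\begin{corollary}\label{c:verification}
Bipartiteness, cut verification, $s$-$t$ connectivity and cycle containment can be decided deterministically in $O(1)$ rounds of the congested clique.
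\end{corollary}

Several ideas in the proof are borrowed. Discarding the edges outside a locally computed minimum spanning forest is the filtering method of \cite{KSV10,LMSV11}, also used in \cite{Kor16}. That nodes of degree at least $d$ can quickly be gathered into $O(n/d)$ components comes from \cite{JN18}. Treating all powers of two at once and summing a geometric series follows \cite{Now21}. Our representatives are chosen by a variant of the classical rule of selecting disjoint balls in order of radius, known from facility location \cite{STA97} and density nets \cite{CDG06}. The step that we believe is new is to classify \emph{edges by rank}, and to contract, for each class, in a way that respects the weights. This is what removes the reduction to connectivity.

\subsection{Preliminaries}\label{s:prel}

We write $[p]=\{1,\ldots,p\}$, identify the nodes with their IDs, so that $V=[n]$, and assume $n\ge2$. A node may send a message to itself. An edge is always transmitted as its two ends and its weight. The only communication tool we need is the following folklore use of relays.

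\begin{lemma}\label{l:relay}
Let $S,D\subseteq V$ and integers $a\ge1$ and $q_s\ge0$ for $s\in S$ be known to all nodes, with $\sum_{s\in S}q_s\le an$. If each $s\in S$ holds at most $q_s$ edges, then all nodes of $D$ can learn all these edges in two rounds, with at most $a$ edges per message. Only nodes of $S$ send in the first round, and only nodes of $D$ receive in the second.
\end{lemma}

\begin{proof}
In order of IDs, give the nodes $s\in S$ consecutive disjoint intervals of $\{0,\ldots,an-1\}$ of lengths $q_s$. Each $s$ labels its edges with distinct numbers from its interval, and sends the edge labeled $i$ to node $1+(i\bmod n)$. Every node receives at most $a$ edges in total, and forwards them to each node of $D$.
\end{proof}

\subsubsection{Minimum Spanning Tree in the congested clique model}

The input is a simple undirected graph $G(V,E,c)$, not necessarily connected, whose weights $c(e)$ are $O(\log n)$-bit integers. A node knows $n$, its ID, and its incident edges with their weights. We break ties by replacing the weight of each edge $uv$, $u<v$, with the triple $(c(uv),u,v)$, ordered lexicographically. From now on the weights are distinct.

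Kruskal's algorithm \cite{Kru56} scans the edges from lightest to heaviest, and accepts an edge iff its ends are not connected by previously accepted edges. Let $T$ be its output on $G$. It is a minimum spanning forest, also for the original weights.

\begin{fact}\label{f:kruskal}
(i) If the ends of an edge $e$ are connected in $G$ by edges lighter than $e$, then $e\notin T$.
(ii) If $T\subseteq H\subseteq E$, then Kruskal's algorithm on $(V,H)$ returns $T$.
\end{fact}

\begin{proof}
When $e$ is scanned, the ends of each lighter edge are already connected by accepted edges, which gives (i). Deleting rejected edges changes no other decision, which gives (ii).
\end{proof}

\subsubsection{Graph terminology}

Let $N(v)$ be the set of neighbours of $v$, and let $d(v)=|N(v)|$. Every node is regarded as connected to itself by the empty path. Each node $v$ sorts its edges from lightest to heaviest, and $\pos_v(e)\in[d(v)]$ is the \emph{position} of $e$ in this list. We define
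\[
\rank(uv)=\min\{\pos_u(uv),\pos_v(uv)\},\qquad E_j=\{e\in E : \rank(e)=j\}.
\]
A \emph{level} is an integer $k\ge0$ with $2^k\le n-1$. The possible ranks are partitioned into the sets
\[
J_k=\{j\in[n-1] : 2^k\le j<2^{k+1}\},
\]
one for each level. Note that $|J_k|\le 2^k$. Finally, let $V_k=\{v : d(v)\ge2^k\}$. For $v\in V_k$, the \emph{threshold} $t_k(v)$ is the weight of the edge at position $2^k$ in the list of $v$. Directly from the definitions,
\begin{equation}\label{e:rank}
\rank(uv)\ge2^k\quad\Longrightarrow\quad u,v\in V_k\ \text{ and }\ c(uv)\ge\max\{t_k(u),t_k(v)\}.
\end{equation}

\section{High-level description of our solution}

We discard edges outside $T$ until $O(n)$ edges remain, and then send the rest to everybody. Node $j$ is responsible for $E_j$. It can collect this set in one round, as each node has only one edge at position $j$. We call the nodes in $J_k$ the \emph{workers} of level $k$, and node $2^k$ is also the \emph{boss} of that level. The discarding has two phases.

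\paragraph{Contraction Phase.}
For each level $k$, every node $v\in V_k$ gets a representative $r_k(v)$, to which it is connected by edges of weight below $t_k(v)$. There are at most $2n/2^k$ representatives. By (\ref{e:rank}), if an edge has rank at least $2^k$, then both its ends are connected to their representatives by the time Kruskal's algorithm reaches it. So it may be treated as an edge between the representatives.

\paragraph{Filtering Phase.}
Each worker of level $k$ runs Kruskal's algorithm on its edges, with the ends replaced by their representatives, and keeps at most $2n/2^k$ edges. There are at most $2^k$ such workers, so together they keep at most $2n$ edges. These fit in the boss, who runs the same procedure again and keeps at most $2n/2^k$ edges. Over all levels, at most $\sum_k 2n/2^k\le4n$ edges remain.

\section{Sparsification in $O(1)$ rounds}\label{s:sparse}

In this section we prove that the two phases can be carried out in five rounds.

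\begin{theorem}\label{t:sparse}
There is a deterministic five-round congested clique algorithm after which the boss of each level $k$ holds a set $H_k\subseteq E$, where $|H_k|\le2n/2^k$ and $T\subseteq\bigcup_kH_k$.
\end{theorem}

We first define the representatives. The \emph{block} of a node $v\in V_k$ at level $k$ is
\[
B_0(v)=\{v\},\qquad B_k(v)=\{x\in N(v) : 2^{k-1}\le\pos_v(vx)<2^k\}\quad\text{for }k\ge1.
\]
In both cases $|B_k(v)|\ge2^{k-1}$. Order $V_k$ lexicographically by the distinct keys $\key_k(v)=(t_k(v),v)$. The \emph{parent} of $v\in V_k$ is
\[
p_k(v)=\text{the node $w\in V_k$ of smallest key such that }B_k(w)\cap B_k(v)\ne\emptyset .
\]
Let $R_k=\{v\in V_k : p_k(v)=v\}$ be the set of \emph{roots}. Since $v$ is a candidate for its own parent, a node that is not a root has a parent of strictly smaller key. Hence the sequence $v,\,p_k(v),\,p_k(p_k(v)),\ldots$ reaches a root. This root is the \emph{representative} $r_k(v)$. At level $0$, every node of $V_0$ is a root.

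\begin{lemma}\label{l:roots}
For every level $k$:
(i) $|R_k|\le2n/2^k$;
(ii) each $v\in V_k$ is connected to $r_k(v)$ in $G$ by edges of weight smaller than $t_k(v)$.
\end{lemma}

For a set $A$ of edges of rank at least $2^k$, the set $\Filter_k(A)\subseteq A$ is computed as follows. Start with an auxiliary forest on $R_k$ that has no edges, and scan $A$ from lightest to heaviest. If the current edge $uv$ has $r_k(u)$ and $r_k(v)$ in different trees, keep $uv$ and add $r_k(u)r_k(v)$ to the auxiliary forest. Otherwise discard $uv$. The kept edges retain their original ends. A node that knows $A$ and $r_k$ can do this locally.

\begin{lemma}\label{l:filter}
If all edges of $A\subseteq E$ have rank at least $2^k$, then $|\Filter_k(A)|\le2n/2^k$ and $T\cap A\subseteq\Filter_k(A)$.
\end{lemma}

Algorithm~\ref{a:sparse} gives the communication. All levels are processed in the same five rounds.

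\begin{algorithm}[ht]
\caption{Sparsify}\label{a:sparse}
\begin{algorithmic}[1]
\Statex \textbf{Contraction Phase}
\State \emph{Round 1.} Each $v$ sends $\pos_v(vx)$ to each $x\in N(v)$. If $v\in V_k$ and $x\in B_k(v)$ for some $k\ge1$, it appends $(k,\key_k(v))$.
\State \emph{Round 2.} Each $x$ answers each pair $(k,\key_k(v))$ by sending to $v$ the smallest level-$k$ key that $x$ has received.
\State For $k\ge1$, each $v\in V_k$ sets $p_k(v)$ to the node named in its smallest level-$k$ answer. Each $v\in V_0$ sets $p_0(v)\gets v$.
\State \emph{Round 3.} For each level $k$, each $v\in V_k$ sends $p_k(v)$ to each worker $j\in J_k$. It appends its edge at position $j$, if that edge exists and has rank $j$.
\Statex \textbf{Filtering Phase}
\State Each worker $j\in J_k$ computes $F_j\gets\Filter_k(E_j)$.
\State \emph{Rounds 4 and 5.} The workers $j\in J_k$ deliver the sets $F_j$ to the boss $2^k$. \Comment{Lemma~\ref{l:relay}}
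\State Each boss $2^k$ computes $H_k\gets\Filter_k\bigl(\bigcup_{j\in J_k}F_j\bigr)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:rounds}
In each of Rounds 1--3, every node sends $O(\log n)$ bits to every other node. After Round~3, each worker $j\in J_k$ knows $E_j$ and the whole map $r_k$.
\end{lemma}

Lemmas~\ref{l:roots}--\ref{l:rounds} are proved in the subsections below. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{t:sparse}]
By Lemma~\ref{l:rounds}, each worker $j\in J_k$ can compute $F_j$. By Lemma~\ref{l:filter}, $|F_j|\le2n/2^k$. As $|J_k|\le2^k$, Lemma~\ref{l:relay} applies with
\[
S=J_k,\qquad D=\{2^k\},\qquad q_j=\lfloor2n/2^k\rfloor,\qquad a=2.
\]
Different levels have disjoint sets of senders in Round~4 and different receivers in Round~5. So in each of these rounds, each ordered pair of nodes serves at most one level and carries at most two edges. A relay reads the level off the ID of the sender.

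The boss $2^k$ is itself a worker of level $k$, so it knows $r_k$ and can compute $H_k$. Lemma~\ref{l:filter} gives $|H_k|\le2n/2^k$. Finally, each $e\in T$ lies in $E_j$ for some level $k$ and some $j\in J_k$. Two applications of Lemma~\ref{l:filter} give $e\in F_j$ and then $e\in H_k$.
\end{proof}

\subsection{Representatives: Proof of Lemma~\ref{l:roots}}

If two distinct nodes of $V_k$ have intersecting blocks, the one with the larger key is not its own parent. So the blocks of the roots are pairwise disjoint subsets of $V$. Each has size at least $2^{k-1}$, which proves (i).

For (ii), there is nothing to prove if $v$ is a root, so assume $k\ge1$. Let $v=w_0,w_1,\ldots,w_\ell=r_k(v)$, where $w_{i+1}=p_k(w_i)$. The keys decrease along this sequence, so $t_k(w_i)\le t_k(v)$ for all $i$. For $i<\ell$, choose $x_i\in B_k(w_i)\cap B_k(w_{i+1})$. An edge from a node to its block has position below $2^k$ in the list of that node. Therefore
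\[
c(w_ix_i)<t_k(w_i)\le t_k(v)\qquad\text{and}\qquad c(x_iw_{i+1})<t_k(w_{i+1})\le t_k(v).
\]
The walk $w_0,x_0,w_1,x_1,\ldots,w_\ell$ proves (ii). \qed

\subsection{Filtering: Proof of Lemma~\ref{l:filter}}

Each kept edge adds one edge to a forest on $R_k$, so the size bound follows from Lemma~\ref{l:roots}(i).

Let $e=uv\in A$ be discarded. Write $x\sim y$ if $x$ and $y$ are connected in $G$ by edges lighter than $e$; this is an equivalence relation. If $x$ is an end of an edge $f\in A$ with $c(f)\le c(e)$, then $t_k(x)\le c(f)\le c(e)$ by (\ref{e:rank}). Hence $x\sim r_k(x)$ by Lemma~\ref{l:roots}(ii).

In particular, every edge $xy$ kept before $e$ satisfies $r_k(x)\sim x\sim y\sim r_k(y)$. So when $e$ is scanned, any two nodes in one tree of the auxiliary forest are equivalent. As $e$ is discarded, $r_k(u)$ and $r_k(v)$ lie in one tree. Thus
\[
u\sim r_k(u)\sim r_k(v)\sim v,
\]
and $e\notin T$ by Fact~\ref{f:kruskal}(i). \qed

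\subsection{The first three rounds: Proof of Lemma~\ref{l:rounds}}

For a fixed node $v$, the blocks $B_k(v)$ with $k\ge1$ are pairwise disjoint. So $v$ sends at most one key to each $x$ in Round~1, and gets at most one answer from $x$ in Round~2. The sets $J_k$ are also pairwise disjoint, so in Round~3 it sends each worker at most one parent and one edge. This proves the bound on message size.

For $k\ge1$, the level-$k$ answer of $x$ is the smallest key of a node $w\in V_k$ with $x\in B_k(w)$. The minimum of these answers over $x\in B_k(v)$ is the key of $p_k(v)$, by the definition of the parent. Hence the parents are computed correctly. In Round~3, a worker $j\in J_k$ receives $p_k(v)$ from every $v\in V_k$, and it finds $r_k$ locally by following parents.

After Round~1, both ends of each edge know its rank. An edge of rank $j\in J_k$ has position $j$ at some end $v$. Then $d(v)\ge j\ge2^k$, so $v\in V_k$, and $v$ sends the edge to $j$ in Round~3. No edge of another rank is sent to $j$ in that round, so $j$ learns exactly $E_j$. \qed

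\section{MST in $O(1)$ rounds}\label{s:MST}

\begin{proof}[Proof of Theorem~\ref{t:MST}]
Run Algorithm~\ref{a:sparse}, and let $H=\bigcup_kH_k$. In Rounds 6 and 7, apply Lemma~\ref{l:relay} with $S$ the set of bosses, $D=V$, $q_{2^k}=\lfloor2n/2^k\rfloor$ and $a=4$. Its assumptions hold by Theorem~\ref{t:sparse}, since $\sum_{k\ge0}2n/2^k=4n$. Each message contains at most four edges, and every node learns $H$. As $T\subseteq H\subseteq E$, every node obtains $T$ by running Kruskal's algorithm on $(V,H)$, by Fact~\ref{f:kruskal}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:verification}]
Once all nodes know $T$, they know the connected components, which settles $s$-$t$ connectivity. The graph contains a cycle iff some node has an edge outside $T$. For bipartiteness, all nodes compute the same proper 2-colouring of $T$, and $G$ is bipartite iff no node has a monochromatic edge. The results of these local tests are announced in one more round. To verify that a set of edges, marked at their ends, is a cut, run the algorithm also without these edges and compare the numbers of components.
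\end{proof}

\section{Conclusions}

We have shown that an MST can be found deterministically in seven rounds of the congested clique. The proof rests on one observation: the edges of rank at least $2^k$ can be moved, along lighter edges, onto at most $2n/2^k$ nodes.

Since one round is not enough \cite{Rob22}, the number of rounds needed with $O(\log n)$-bit messages lies between two and seven. We do not know its exact value. In particular, our result does not answer Robinson's question of whether two rounds suffice.

\end{document}
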